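# A 7-approximation algorithm for the Minimax Regret Uncapacitated Lot Sizing Model with production recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the two-stage Minimax Regret Uncapacitated Lot Sizing model, in which setups are fixed in advance and production quantities are optimized after all data are revealed. Setup costs, unit production costs and demands range over a product of nonnegative intervals, and holding costs are known. We give a deterministic polynomial time algorithm whose plan has maximum regret at most 7 times the optimum. Plans that are optimal for one scenario, or for the model that serves each demand from the latest setup, can be worse by an arbitrarily large factor. Exact optimization is NP-hard even when one unit cost is the only uncertain parameter. If setups may also be added in the second stage, then no polynomial time algorithm achieves ratio $2^n$ on $n$ periods, unless P = NP.

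*Keywords:* robust optimization, minimax regret, lot sizing, recourse, approximation algorithms

## 1. Introduction

The Uncapacitated Lot Sizing (ULS) model of Wagner and Whitin [1] decides when and how much to produce over $n$ periods. With demands $d_i$, setup costs $f_i$, unit production costs $p_i$ and unit holding costs $h_i$, it reads

$$
\begin{aligned}
\min\ &\sum_{i=1}^n (f_iy_i+p_ix_i+h_iI_i)\\
\text{s.t. }\ &I_{i-1}+x_i=I_i+d_i,\quad x_i\le My_i, && i=1,\dots,n,\\
&y_i\in\{0,1\},\quad x_i,I_i\ge 0, && i=1,\dots,n,
\end{aligned}
$$

where $I_0=0$ and $M$ is large. In the minimax regret version, the setups $\mathbf y$ are chosen while the data are only known to lie in intervals. The aim is to minimize the largest possible excess over the cost that is optimal in hindsight.

Zhang [2] studied this two-stage problem under demand uncertainty. Li and Romero Morales [3] let the setup and unit production costs be uncertain too, and proposed an $O(n^6)$ dynamic program. Their model serves every demand from the latest setup. With known unit costs this rule loses nothing, because the cheapest open period for each demand is known in advance. With uncertain unit costs it removes the second-stage decision: a planner who has paid for two setups would use whichever turns out cheaper. We restore this decision and call the result the Minimax Regret ULS model with Recourse (MRULS-R). Our results neither use nor confirm the dynamic programs of [2, 3].

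For single-stage problems with linear interval costs, an optimal solution of the midpoint scenario is a 2-approximation [4, 5]; see [6] for recent lower bounds. Goerigk, Kasperski and Zieliński [7] showed that the midpoint has no guarantee in two-stage problems, for which they gave hardness results, integer programs and a heuristic. To our knowledge, no approximation guarantee was known for the MRULS-R model.

In this paper we give a polynomial time 7-approximation algorithm for the MRULS-R model, with $\mathbf f$, $\mathbf p$ and $\mathbf d$ all subject to interval uncertainty (Theorem 3.1). Two results delimit it. The model is NP-hard with a single uncertain parameter (Theorem 4.1). If setups can also be added after the data are revealed, even an exponential ratio is NP-hard to achieve (Theorem 4.3).

The proof splits the setups of a plan into *anchors*, which supersede all earlier setups in every scenario, and *hedges*. The anchors form a path, along which regret decomposes exactly if we cut the price axis rather than the time axis. The hedges cost at most twice the regret, so we can afford to round them up. The use of randomized plans as a relaxation of minimax regret follows Mastin, Jaillet and Chin [8]. Running a rounding procedure inside the ellipsoid method follows Carr et al. [9].

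## 2. Formulation and general results

All data are rational and nonnegative. A scenario $\mathbf u=(\mathbf f,\mathbf p,\mathbf d)$ is any choice of $f_i\in[\underline f_i,\overline f_i]$, $p_i\in[\underline p_i,\overline p_i]$ and $d_i\in[\underline d_i,\overline d_i]$. We assume $\underline d_1>0$, so period 1 needs a setup. A *plan* is a set $S\subseteq\{1,\dots,n\}$ containing 1. We identify sets with their incidence vectors, and write $y(Q)=\sum_{l\in Q}y_l$ and $t^+=\max\{t,0\}$.

Call $c_j=p_j+\sum_{k=j}^n h_k$ the *price* of period $j$, and denote its range by $[\underline c_j,\overline c_j]$. Serving period $i$ from period $j\le i$ costs $c_j-\sum_{k=i}^nh_k$ per unit. Hence, up to a term that does not depend on $S$, the cost of $S$ under optimal production is

$$
C(S,\mathbf u)=f(S)+\sum_{i=1}^n d_i\,\pi_S(i),\qquad \pi_S(i)=\min\{c_l: l\in S,\ l\le i\}.
$$

The MRULS-R model is

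$$
R^\star=\min_S R(S),\qquad R(S)=\max_{\mathbf u}\max_T\,[\,C(S,\mathbf u)-C(T,\mathbf u)\,],
$$

where $S$ and $T$ range over plans.

**Example 2.1.** Let $n=3$, $0<\varepsilon<1$, $\mathbf h=\mathbf 0$, $\mathbf f=(0,\varepsilon,\varepsilon)$, $\mathbf d=(1,\varepsilon/2,1)$, $p_1=1$ and $p_2,p_3\in[0,1]$. The plan $\{1,2,3\}$ has regret at most $2\varepsilon$. A plan omitting $l\in\{2,3\}$ has regret at least $1-\varepsilon$, as is seen by setting $p_l=0$ and the other prices to 1.

The plan $\{1,2,3\}$ is optimal in no scenario: it pays to drop period 2 if $p_3\le p_2$, and period 3 otherwise. Nor is it optimal in the model of [3], where its regret is at least $1+\varepsilon$ and that of $\{1\}$ is below 1. Both approaches therefore lose a factor of at least $(1-\varepsilon)/(2\varepsilon)$.

In contrast with [3, Lemma 2.2], worst-case prices may lie strictly inside their intervals.

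**Example 2.2.** Let $\mathbf h=\mathbf 0$, $\mathbf d=(1,1,1)$, $\mathbf f=(0,1,0)$, $p_1\in[0,2]$, $p_2=1$ and $p_3=0$. The plan $\{1,3\}$ is always optimal, and $\{1,2\}$ exceeds its cost by $2-|p_1-1|$.

Let $\Lambda=\{\lambda_1<\dots<\lambda_q\}$ be the set of all values $\underline c_j$ and $\overline c_j$.

**Lemma 2.3.** *For every plan $S$, the maximum defining $R(S)$ is attained with all prices in $\Lambda$. Such a maximizer $(\mathbf u,T)$ can be found in $O(n^4)$ arithmetic operations.*

*Proof.* Fix $\mathbf u$ and $T$, and draw $\theta$ uniformly from $(0,1)$. Move each price $(1-t)\lambda_s+t\lambda_{s+1}$, $0\le t\le1$, to $\lambda_{s+1}$ if $t>\theta$ and to $\lambda_s$ otherwise. This map preserves price ranges and expected prices. It is nondecreasing, so it commutes with minima. The expectation of $C(S,\mathbf u)-C(T,\mathbf u)$ is thus unchanged, which proves the first claim.

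Now use a longest path computation with states $(i,\pi_S(i),\pi_T(i))$. The transition into period $i$ chooses $c_i\in\Lambda\cap[\underline c_i,\overline c_i]$ and whether $i\in T$. The parameters $f_i$ and $d_i$ occur only in this transition, and are set to their better bounds. There are $O(n^3)$ states, each with $O(n)$ transitions. □

In the rest of Sections 2 and 3, all price vectors have entries in $\Lambda$ and respect the ranges.

A *cell* is a pair $z=(i,s)$ with $1\le i\le n$ and $1\le s<q$. It has period $i_z=i$, level $\lambda_z=\lambda_s$ and weight $w_z=d_i(\lambda_{s+1}-\lambda_s)$, with bounds $\underline w_z$ and $\overline w_z$. The periods that *cover* $z$ at prices $\mathbf c$ form the set

$$
Q_z(\mathbf c)=\{l: l\le i_z,\ c_l\le\lambda_z\}.
$$

For $\mathbf y\in[0,1]^n$, put

$$
e_z(\mathbf y,\mathbf c)=\bigl(1-y(Q_z(\mathbf c))\bigr)^+,\qquad
C(\mathbf y,\mathbf u)=\mathbf f\cdot\mathbf y+\sum_z w_ze_z(\mathbf y,\mathbf c)+\lambda_1\sum_i d_i .
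$$

For a plan $S$, the value $e_z(S,\mathbf c)$ is the indicator of $\pi_S(i_z)>\lambda_z$, so this extends the earlier definition of $C$. We call $\mathbf y$ a *fractional plan* if $y_1=1$.

The next lemma is a form of the known integrality of the facility location formulation of ULS [10]; see also [11]. We include a proof.

**Lemma 2.4.** *Given $\mathbf y\in[0,1]^n$ and $\mathbf c$, one can construct in polynomial time a random set $A$, with at most $n+1$ outcomes, such that $\Pr[l\in A]=y_l$ for all $l$ and $\mathbb E\,e_z(A,\mathbf c)=e_z(\mathbf y,\mathbf c)$ for all $z$.*

*Proof.* Start with the empty set, with probability 1. For $l=1,\dots,n$, sort the current sets by nonincreasing cheapest price, taking this price to be $\infty$ for the empty set. Add $l$ to the first sets, up to total probability $y_l$, splitting at most one set into two copies.

Fix $s$. The sets with no price at most $\lambda_s$ come first in the order. If $c_l\le\lambda_s$, step $l$ changes their total probability from $t$ to $(t-y_l)^+$. Otherwise it leaves that probability unchanged. After step $i$ the probability is therefore $e_{(i,s)}(\mathbf y,\mathbf c)$, and later periods do not cover $(i,s)$. □

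To compare fractional plans $\mathbf y$ and $\hat{\mathbf y}$, write $e_z=e_z(\mathbf y,\mathbf c)$ and $\hat e_z=e_z(\hat{\mathbf y},\mathbf c)$, and define

$$
G(\mathbf y,\hat{\mathbf y},\mathbf c)=\sum_l\bigl[\overline f_ly_l(1-\hat y_l)-\underline f_l(1-y_l)\hat y_l\bigr]+\sum_z\bigl[\overline w_ze_z(1-\hat e_z)-\underline w_z(1-e_z)\hat e_z\bigr].
$$

**Lemma 2.5.** *Let $\mathbf y$ and $\hat{\mathbf y}$ be fractional plans.*

*(i) $C(\mathbf y,\mathbf u)-C(\hat{\mathbf y},\mathbf u)\le G(\mathbf y,\hat{\mathbf y},\mathbf c)$ for every scenario $\mathbf u$ with prices $\mathbf c$.*

*(ii) $G(S,\hat{\mathbf y},\mathbf c)\le R(S)$ for every plan $S$ and all prices $\mathbf c$.*

*Proof.* Part (i) follows termwise from $t-\hat t=t(1-\hat t)-(1-t)\hat t$.

For (ii), draw a plan $T$ by applying Lemma 2.4 to $(\hat{\mathbf y},\mathbf c)$. Since $G$ is affine in the $\hat y_l$ and $\hat e_z$, we have $G(S,\hat{\mathbf y},\mathbf c)=\mathbb E\,G(S,T,\mathbf c)$. For each $T$, take $f_l=\overline f_l$ on $S$ and $d_i=\overline d_i$ when $\pi_S(i)>\pi_T(i)$. Put the other setup costs and demands at their lower bounds. In this scenario, $G(S,T,\mathbf c)=C(S,\mathbf u)-C(T,\mathbf u)\le R(S)$. □

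## 3. The algorithm

This section proves our main result.

**Theorem 3.1.** *There is a deterministic polynomial time algorithm that, for every instance of the MRULS-R model, returns a plan $S$ with $R(S)\le7R^\star$.*

### 3.1. The cutting plane algorithm

Add a dummy period $n+1$ with $\underline c_{n+1}=\overline c_{n+1}=\lambda_1$. Consider the network on the nodes $1,\dots,n+1$ with an arc $a=(j,k)$ whenever $j<k$ and $\overline c_k\le\underline c_j$. Define the *candidates* and the *band* of $a$ by

$$
N_a=\{l: j<l<k,\ \underline c_l\ge\overline c_k\},\qquad Z_a=\{z:\overline c_k\le\lambda_z<\overline c_j\}.
$$

The band contains cells of all periods. We say that the periods in $\{j\}\cup N_a$ *belong* to $a$.

A *subplan* is an arc $a$ with a vector $\mathbf v^a\in[0,1]^{N_a}$. A path $\Pi$ of subplans from 1 to $n+1$ defines a fractional plan. This plan equals 1 at the tail of each arc $a\in\Pi$, equals $\mathbf v^a$ on $N_a$, and is 0 elsewhere. Upper prices do not increase along the nodes of $\Pi$. Hence, for $a=(j,k)\in\Pi$,

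$$
\underline c_l\ge\overline c_j\quad\text{if $l$ belongs to an earlier arc of $\Pi$.}\tag{1}
$$

Moreover, the bands of $\Pi$ partition the cells with $\lambda_z<\overline c_1$. Period 1 covers all other cells, so they contribute nothing to $G$.

A period $k$ of a plan $S$ is an *anchor* if $\overline c_k\le\underline c_l$ for all $l\in S$ with $l<k$. Otherwise it is a *hedge*. The anchors, followed by $n+1$, form a path from 1, and each hedge is a candidate of the arc that spans it. Letting $\mathbf v^a$ indicate the hedges in $N_a$ gives the *canonical path* of $S$, whose fractional plan is $S$ itself.

We attach two functions of $\mathbf v\in[0,1]^{N_a}$ to each arc $a=(j,k)$.

The first is the share of the subplan in $G$. Let $\mathbf y^a$ equal 1 at $j$ and, if $k\le n$, at $k$. Let it equal $\mathbf v$ on $N_a$ and 0 elsewhere. Given $\mathbf c$, let $\mathbf c^a$ equal $\mathbf c$ on the periods belonging to $a$ and $\underline{\mathbf c}$ elsewhere. With $e_z=e_z(\mathbf y^a,\mathbf c^a)$ and $\hat e_z=e_z(\hat{\mathbf y},\mathbf c^a)$, put

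$$
\phi_a(\mathbf v,\hat{\mathbf y},\mathbf c)=\sum_{l\in\{j\}\cup N_a}y^a_l\bigl[\overline f_l(1-\hat y_l)+\underline f_l\hat y_l\bigr]+\sum_{z\in Z_a}\bigl[\overline w_ze_z(1-\hat e_z)-\underline w_z(1-e_z)\hat e_z\bigr].
$$

The second measures the regret caused by candidates that were left closed. For $l\in A\subseteq N_a$, let $Z_a(A,l)$ be the set of cells $z\in Z_a$ with $i_z<k$ for which $l$ is the earliest element of $A\cap Q_z(\underline{\mathbf c})$. With $H_z=N_a\cap Q_z(\overline{\mathbf c})$, put

$$
\Gamma_a(\mathbf v)=\max_{A\subseteq N_a}\sum_{l\in A}\Bigl[\sum_{z\in Z_a(A,l)}\overline w_z\bigl(1-v_l-v(H_z)\bigr)^+-\underline f_l(1-v_l)\Bigr]^+ .
$$

Both functions are convex and piecewise linear in $\mathbf v$. For $\phi_a$, this holds because the coefficient of $e_z$ is $\overline w_z(1-\hat e_z)+\underline w_z\hat e_z\ge0$.

To *round* a fractional plan $\mathbf y$, set

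$$
y^\uparrow_l=\begin{cases}1&\text{if }y_l\ge 2/5,\\ \tfrac53y_l&\text{otherwise,}\end{cases}
$$

and draw a plan $S$ by applying Lemma 2.4 to $(\mathbf y^\uparrow,\overline{\mathbf c})$.

Encode a canonical path by its arc incidence vector $\boldsymbol\mu$ and the vectors $\boldsymbol\xi^a$, where $\boldsymbol\xi^a=\mathbf v^a$ on the path and $\boldsymbol\xi^a=\mathbf 0$ off it. For $r\ge0$, let $\mathcal K_r$ be the convex hull of the encodings of all plans with regret at most $r$. We search for a point of $\mathcal K_r$ by the ellipsoid method, and treat each query $(\boldsymbol\mu,\boldsymbol\xi)$ as follows.

**Step 1.** Check that $\boldsymbol\mu$ is a unit flow from 1 to $n+1$ and that $0\le\xi^a_l\le\mu_a$. Put $\mathbf v^a=\boldsymbol\xi^a/\mu_a$, or $\mathbf v^a=\mathbf 0$ if $\mu_a=0$, and check that

$$
\sum_a\mu_a\bigl[\overline{\mathbf f}\cdot\mathbf v^a+\Gamma_a(\mathbf v^a)\bigr]\le3r.\tag{2}
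$$

If a check fails, report the violated inequality.

**Step 2.** Decompose $\boldsymbol\mu$ into paths. With the vectors $\mathbf v^a$, these give a random fractional plan $\mathbf y$. Round it to a plan $S$. List all outcomes $(\mathbf y,S)$, and for each compute $R(S)$ and a maximizer $(\mathbf u_S,T_S)$ by Lemma 2.3. If some outcome has $R(S)\le7r$, return $S$.

**Step 3.** Let $\mathcal C$ be the set of price vectors of the scenarios $\mathbf u_S$. Among the listed fractional plans $\mathbf y$ and plans $T_S$, find a $\hat{\mathbf y}$ that violates

$$
\sum_a\mu_a\max_{\mathbf c\in\mathcal C}\phi_a(\mathbf v^a,\hat{\mathbf y},\mathbf c)-\underline{\mathbf f}\cdot\hat{\mathbf y}\le r,\tag{3}
$$

and report this inequality.

Section 3.2 shows that (2) and (3) hold at the vertices of $\mathcal K_r$. Section 3.3 shows that Step 3 always finds a violated inequality.

### 3.2. Subplan properties

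**Proposition 3.2.** *The canonical path $\Pi$ of a plan $S$ satisfies*

$$
\sum_{a\in\Pi}\overline{\mathbf f}\cdot\mathbf v^a\le2R(S),\qquad\sum_{a\in\Pi}\Gamma_a(\mathbf v^a)\le R(S).
$$

*Proof.* For each hedge $l$, choose a parent $m\in S$ with $m<l$ and $\underline c_m<\overline c_l$. This gives a forest on $S$, which we color by the parity of depth. Put the prices of one color at their upper bounds and those of the other at their lower bounds, and take $\mathbf f=\overline{\mathbf f}$. Deleting all hedges of the first color does not change $\pi_S$, since their parents remain and are earlier and cheaper. These hedges thus cost at most $R(S)$. Adding over the two colors proves the first inequality.

For the second, choose a maximizing set $A_a$ in each $\Gamma_a(\mathbf v^a)$. Let $A'$ consist of the elements of these sets whose terms are positive. A term with $v^a_l=1$ vanishes, so $A'\cap S=\emptyset$.

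Let $l\in A'\cap N_a$, where $a=(j,k)$. Its term is the upper weight of the cells $z\in Z_a(A_a,l)$ with $S\cap H_z=\emptyset$, minus $\underline f_l$. Such a cell has $i_z<k$ and $\lambda_z<\overline c_j$. By (1), no period of $S$ covers it at upper prices, whereas $l$ covers it at its lower price. No cell is counted for two elements of $A'$.

Take upper prices on $S$, lower prices elsewhere, $\mathbf d=\overline{\mathbf d}$ and $\mathbf f=\underline{\mathbf f}$. Then

$$
R(S)\ge C(S,\mathbf u)-C(S\cup A',\mathbf u)\ge\sum_{a\in\Pi}\Gamma_a(\mathbf v^a).\qquad\square
$$

The next result shows that adverse prices can be chosen separately for each subplan, whatever the comparison plan is.

**Proposition 3.3.** *Let $\mathbf y$ be the fractional plan of a path $\Pi$ of subplans, and let $\hat{\mathbf y}$ be any fractional plan.*

*(i) For any price vectors $\mathbf c(a)$, $a\in\Pi$, there is a price vector $\mathbf c^\star$ with*

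$$
G(\mathbf y,\hat{\mathbf y},\mathbf c^\star)=\sum_{a\in\Pi}\phi_a(\mathbf v^a,\hat{\mathbf y},\mathbf c(a))-\underline{\mathbf f}\cdot\hat{\mathbf y}.
$$

*(ii) For every price vector $\mathbf c$,*

$$
G(\mathbf y,\hat{\mathbf y},\mathbf c)\le\sum_{a\in\Pi}\phi_a(\mathbf v^a,\hat{\mathbf y},\mathbf c)-\underline{\mathbf f}\cdot\hat{\mathbf y}.
$$

*Proof.* (i) If $l$ belongs to $a=(j,k)\in\Pi$, put

$$
c^\star_l=\min\bigl\{c_l(a),\ \max\{\underline c_l,\overline c_j\}\bigr\}.
$$

For all other periods put $c_l^\star=\underline c_l$. The setup terms on the two sides of the identity agree, so it suffices to compare the terms of each cell.

Fix $a=(j,k)\in\Pi$ and $z\in Z_a$, and let $\mathbf c'=\mathbf c(a)^a$ be the prices used in $\phi_a$. We claim that $c^\star_l\le\lambda_z$ if and only if $c'_l\le\lambda_z$.

- If $l$ belongs to $a$, the two prices differ only when both are at least $\overline c_j>\lambda_z$.
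- If $l$ belongs to an earlier arc, both are at least $\overline c_j$ by (1).
- If $l$ belongs to a later arc $(j',k')$, then $c'_l=\underline c_l$. Either $c_l^\star=\underline c_l$, or $\underline c_l\le c_l^\star\le\overline c_{j'}\le\overline c_k\le\lambda_z$.
- If $l$ belongs to no arc of $\Pi$, both prices equal $\underline c_l$.

Thus $Q_z(\mathbf c^\star)=Q_z(\mathbf c')$, and so $e_z(\hat{\mathbf y},\mathbf c^\star)=e_z(\hat{\mathbf y},\mathbf c')$.

We also have $e_z(\mathbf y,\mathbf c^\star)=e_z(\mathbf y^a,\mathbf c')$. If $i_z\ge k$, both sides vanish because $k$ covers $z$. If $i_z<k$, then $\mathbf y$ and $\mathbf y^a$ agree on $Q_z(\mathbf c')$, because periods of earlier arcs do not cover $z$. Summing over the bands proves (i).

(ii) Apply the construction with $\mathbf c(a)=\mathbf c$ for all $a$. Then $\mathbf c^\star\le\mathbf c$, so $e_z(\hat{\mathbf y},\mathbf c^\star)\le e_z(\hat{\mathbf y},\mathbf c)$.

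Suppose that $y_l>0$ and $c^\star_l<c_l$, where $l$ belongs to $(j,k)$. Then $c_l^\star\ge\overline c_j$. Every cell that $l$ covers at $\mathbf c^\star$ is therefore covered by $j$ at all prices, and $y_j=1$. It follows that $e_z(\mathbf y,\mathbf c^\star)=e_z(\mathbf y,\mathbf c)$ for all $z$. As $G$ is nonincreasing in each $\hat e_z$, we obtain $G(\mathbf y,\hat{\mathbf y},\mathbf c)\le G(\mathbf y,\hat{\mathbf y},\mathbf c^\star)$, and (i) applies. □

At a vertex of $\mathcal K_r$, inequality (2) holds by Proposition 3.2. Inequality (3) holds there by Proposition 3.3(i) and Lemma 2.5(ii).

### 3.3. Regret of the rounded plan

In the following bound, the scenario is chosen after the outcome of the rounding is known.

**Proposition 3.4.** *Let $\mathbf y$ be the fractional plan of a path $\Pi$ of subplans, and let $S$ be its rounding. Then*

$$
\mathbb E\max_{\mathbf u}\,[\,C(S,\mathbf u)-C(\mathbf y,\mathbf u)\,]\le\frac53\sum_{a\in\Pi}\bigl[\overline{\mathbf f}\cdot\mathbf v^a+\Gamma_a(\mathbf v^a)\bigr].
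$$

*Proof.* Let $J=\{l:y_l\ge2/5\}$, so that $J\subseteq S$ always. Let $\mathbf y^\downarrow$ equal 0 on $J$ and $\mathbf y$ elsewhere.

*Setup costs.* In every scenario,

$$
f(S)-\mathbf f\cdot\mathbf y\le\sum_{l\in J}\overline f_l(1-y_l)+\overline f(S\setminus J)-\underline{\mathbf f}\cdot\mathbf y^\downarrow .
$$

The nodes of $\Pi$ contribute nothing to the right-hand side. The other periods of $J$ satisfy $1-y_l\le\frac32y_l$, and a period outside $J$ lies in $S$ with probability $\frac53y_l$. The right-hand side thus has expectation at most

$$
\frac53\sum_{a\in\Pi}\overline{\mathbf f}\cdot\mathbf v^a-\underline{\mathbf f}\cdot\mathbf y^\downarrow.\tag{4}
$$

*Production and holding costs.* For every cell $z$ and all prices $\mathbf c$,

$$
e_z(S,\mathbf c)-e_z(\mathbf y,\mathbf c)\le e_z(S,\overline{\mathbf c})\bigl(1-e_z(\mathbf y^\downarrow,\underline{\mathbf c})\bigr).\tag{5}
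$$

This is clear if $e_z(S,\mathbf c)=0$. Otherwise $e_z(S,\mathbf c)=e_z(S,\overline{\mathbf c})=1$. No period of $J$ then covers $z$ at $\mathbf c$, so $e_z(\mathbf y,\mathbf c)=e_z(\mathbf y^\downarrow,\mathbf c)\ge e_z(\mathbf y^\downarrow,\underline{\mathbf c})$.

The right-hand side of (5) is nonnegative and does not depend on the scenario. Also, $\mathbb E\,e_z(S,\overline{\mathbf c})=e_z(\mathbf y^\uparrow,\overline{\mathbf c})$. In view of (4), it remains to prove

$$
\sum_z\overline w_z\,e_z(\mathbf y^\uparrow,\overline{\mathbf c})\bigl(1-e_z(\mathbf y^\downarrow,\underline{\mathbf c})\bigr)-\underline{\mathbf f}\cdot\mathbf y^\downarrow\le\frac53\sum_{a\in\Pi}\Gamma_a(\mathbf v^a).\tag{6}
$$

Draw a set $A$ by applying Lemma 2.4 to $(\mathbf y^\downarrow,\underline{\mathbf c})$. It consists of candidates of $\Pi$ outside $J$. The left-hand side of (6) is the expectation of

$$
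\sum_{z:\,A\cap Q_z(\underline{\mathbf c})\ne\emptyset}\overline w_z\,e_z(\mathbf y^\uparrow,\overline{\mathbf c})-\underline f(A).\tag{7}
$$

We bound (7) for each outcome $A$. Take a cell with a positive term, and let $a=(j,k)\in\Pi$ satisfy $j\le i_z<k$. Since $y^\uparrow_j=1$, we have $\lambda_z<\overline c_j$. By (1), $A\cap Q_z(\underline{\mathbf c})\subseteq N_a$, which also gives $\lambda_z\ge\overline c_k$. Hence $z\in Z_a(A\cap N_a,l)$ for exactly one $l$.

As $l\notin J$, we have $1/(1-v^a_l)\le5/3$. Therefore

$$
e_z(\mathbf y^\uparrow,\overline{\mathbf c})\le\Bigl(1-\tfrac53v^a(H_z)\Bigr)^+\le\frac{\bigl(1-v^a_l-v^a(H_z)\bigr)^+}{1-v^a_l},
$$

where the first inequality uses that its left-hand side is zero if $H_z$ meets $J$. It follows that (7) is at most

$$
\sum_{a\in\Pi}\ \sum_{l\in A\cap N_a}\frac1{1-v^a_l}\Bigl[\sum_{z\in Z_a(A\cap N_a,l)}\overline w_z\bigl(1-v^a_l-v^a(H_z)\bigr)^+-\underline f_l(1-v^a_l)\Bigr].
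$$

Replacing each bracket by its positive part, and then each factor $1/(1-v_l^a)$ by $5/3$, proves (6). □

**Proposition 3.5.** *Suppose that the checks of Step 1 succeed and that (3) holds for every $\hat{\mathbf y}$ examined in Step 3. Then $\mathbb E\,R(S)\le7r$.*

*Proof.* Assign to each outcome $(\mathbf y,S)$ any scenario $\mathbf u$ with prices in $\mathcal C$. Arc $a$ lies on the random path with probability $\mu_a$. By Lemma 2.5(i), Proposition 3.3(ii) and (3), every fixed $\hat{\mathbf y}$ examined in Step 3 satisfies

$$
\mathbb E\,[\,C(\mathbf y,\mathbf u)-C(\hat{\mathbf y},\mathbf u)\,]\le r.\tag{8}
$$

Let $\mathbf y'$ have the same distribution as $\mathbf y$, independently of $(\mathbf y,S)$. Then

$$
\begin{aligned}
R(S)={}&[\,C(S,\mathbf u_S)-C(\mathbf y,\mathbf u_S)\,]+[\,C(\mathbf y,\mathbf u_S)-C(\mathbf y',\mathbf u_S)\,]\\
&+[\,C(\mathbf y',\mathbf u_S)-C(T_S,\mathbf u_S)\,].
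\end{aligned}
$$

The first bracket has expectation at most $\frac53\cdot3r=5r$, by Proposition 3.4 and (2). For the second, condition on $\mathbf y'$ and apply (8) with $\hat{\mathbf y}=\mathbf y'$. For the third, condition on $S$ and apply (8) to $\mathbf y'$, with $\hat{\mathbf y}=T_S$ and the constant scenario $\mathbf u_S$. Each of these two brackets has expectation at most $r$. □

Thus, if Step 2 returns no plan, Step 3 finds a violated inequality.

### 3.4. The running time

We first show that $\Gamma_a$ can be evaluated in polynomial time. Suppose that $l\in A$ has an earlier element $m\in A$ with $\underline c_m\le\underline c_l$. Then the term of $l$ is zero, and deleting $l$ affects no other term. We may therefore assume that lower prices decrease strictly along $A$. If $m$ is the predecessor of $l$ in $A$, then

$$
Z_a(A,l)=\{z\in Z_a: l\le i_z<k,\ \underline c_l\le\lambda_z<\underline c_m\},
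$$

with the last inequality omitted for the first element. Each term depends only on $l$ and its predecessor, so a longest path computation gives a maximizing $A$.

The flow $\boldsymbol\mu$ decomposes into $O(n^2)$ paths, and each has at most $n+1$ roundings. Steps 1–3 therefore take deterministic polynomial time.

Both (2) and (3) have the form $\sum_a\mu_ag_a(\mathbf v^a)\le\beta$, with each $g_a$ convex and piecewise linear. Fixing the active term in each maximum and positive part gives an affine function $\gamma_a+\boldsymbol\delta_a\cdot\mathbf v\le g_a(\mathbf v)$, with equality at the queried $\mathbf v^a$. If the query violates (2) or (3), it then violates the linear inequality

$$
\sum_a(\gamma_a\mu_a+\boldsymbol\delta_a\cdot\boldsymbol\xi^a)\le\beta.
$$

This inequality holds at all vertices of $\mathcal K_r$, and hence on $\mathcal K_r$. Each query thus yields either a plan with regret at most $7r$ or a hyperplane separating the query from $\mathcal K_r$.

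We use the following result [12, Theorem 6.4.1]. Given a strong separation oracle for a rational polyhedron and a bound on its facet complexity, one can find a point of the polyhedron, or decide that it is empty, in oracle-polynomial time. Since $\mathcal K_r$ is a 0/1 polytope in $O(n^3)$ variables, its facet complexity is polynomial in $n$.

*Proof of Theorem 3.1.* For a given $r$, run the cited algorithm with Steps 1–3 as the oracle, and stop as soon as a plan is returned. Until then, every answer is a correct separation. If the algorithm ends with a point of $\mathcal K_r$, we query that point. It cannot be separated, so a plan is returned. In polynomial time we therefore either obtain a plan with regret at most $7r$, or learn that $\mathcal K_r=\emptyset$, that is, $R^\star>r$.

Rescale the units so that all data are integers. By Lemma 2.3, $R^\star$ is an integer. It lies in $[0,\sum_l\overline f_l]$, because opening every period gives regret at most $\sum_l\overline f_l$. Binary search finds an integer $r$ for which a plan is returned, while either $r=0$ or $\mathcal K_{r-1}=\emptyset$. Then $r\le R^\star$, and the plan has regret at most $7R^\star$. □

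## 4. Single type uncertainty

We now give two hardness results, each with only one type of uncertain parameter. Both reductions start from the NP-complete Partition problem [13]. Given positive integers $b_1,\dots,b_m$ with even sum $2B$, it asks for a set $I$ with $b(I)=B$.

### 4.1. Unit production cost uncertainty

If only $p_1$ is uncertain, the model of [3] is easy. Once the second setup is fixed, the best completion does not depend on the scenario, so only $n$ plans need to be compared. Recourse changes this.

**Theorem 4.1.** *Deciding whether $R^\star\le r$ in the MRULS-R model is NP-complete, even if $\mathbf h=\mathbf 0$, all demands equal 1, and $p_1$ is the only uncertain parameter.*

*Proof.* Membership in NP follows from Lemma 2.3. Define items $t=0,\dots,m+1$ by

$$
(g_0,\sigma_0)=(3B,4B),\qquad(g_t,\sigma_t)=(b_t,2b_t)\ \ (1\le t\le m),\qquad(g_{m+1},\sigma_{m+1})=(B,4B).
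$$

Put $\rho_t=\sigma_t+\dots+\sigma_{m+1}$ and $\rho_{m+2}=0$. Period 1 has setup cost 0 and price $\theta\in[0,\rho_0]$. Periods $2t+2$ and $2t+3$ both have price $\rho_{t+1}$, and have setup costs $g_t$ and 0, respectively.

A free setup never increases the cost, so we may assume that all odd periods are open. Opening period $2t+2$ then saves

$$
s_t(\theta)=\min\{\theta,\rho_t\}-\min\{\theta,\rho_{t+1}\}\in[0,\sigma_t]
$$

in production cost, independently of the other items. If $I$ is the set of opened items, the regret at $\theta$ is

$$
\sum_{t\in I}(g_t-s_t(\theta))^++\sum_{t\notin I}(s_t(\theta)-g_t)^+.
$$

Suppose that this is at most $2B$ for all $\theta$. Taking $\theta=0$ shows that $0\notin I$, and taking $\theta=\rho_0$ shows that $m+1\in I$. With $I'=I\cap\{1,\dots,m\}$, these two scenarios give $B+b(I')\le2B$ and $B+(2B-b(I'))\le2B$. Hence $b(I')=B$.

Conversely, let $b(I')=B$ and $I=I'\cup\{m+1\}$. If $\theta\ge\rho_1$, only item 0 and the items of $\{1,\dots,m\}\setminus I'$ contribute, for a total of at most $2B$. If $\theta\le\rho_{m+1}$, only the items of $I$ contribute, again at most $2B$. Otherwise items 0 and $m+1$ contribute nothing, and each other item $t$ contributes at most $b_t$. Thus $R^\star\le2B$. □

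### 4.2. Setup cost uncertainty with late setups

Suppose now that setups can be made in either stage, as in the two-stage scheme of [7]. An *advance* setup in period $j$ has a known cost $F_j$. A *late* setup, made after the data are revealed, costs $f_j\in[\underline f_j,\overline f_j]$.

A first-stage decision is any set $S$ of advance setups. Its cost in a scenario is $F(S)$ plus the optimal ULS cost with the setups in $S$ free. Regret is measured against the best first-stage decision for that scenario. We forbid a setup by giving it a prohibitive cost.

We first build a grid network. A related hardness result, on possibly critical activities in planar networks, is due to Chanas and Zieliński [14].

Arcs go *down*, increasing the first coordinate by one, or *right*, increasing the second by one. Let $o_i=(i,i)$ for $1\le i\le2m+2$. Square $i$ joins $o_i$ to $o_{i+1}$ by an upper route through $(i,i+1)$ and a lower route through $(i+1,i)$. Put $i'=2m+2-i$ and $D=2B+1$. Lengths are zero unless stated otherwise.

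- For $1\le i\le m$, the upper routes of squares $i$ and $i'$ have length $b_i$. The first lower arc of square $i$ and the second lower arc of square $i'$ have uncertain lengths in $[0,D]$. A *shortcut* goes down and then right from the lower corner of square $i$ to that of square $i'$.
- In the middle square $m+1$, each upper arc has length $1/4$. Its upper corner is denoted by $g$. Its second lower arc $a^\star$ has length $D$.
- The source $s=(0,1)$ has an arc to $o_1$, and $o_{2m+2}$ has an arc to the sink $t=(2m+2,2m+3)$. Routes from $s$ to $g$ and from $g$ to $t$ go right and then down, and each has length $B+1/4$.

The shortcuts are nested below the squares, and the last two routes lie above them. Thus all routes meet only at the nodes specified. Let $\delta\ge0$ be the decrease in the $s$–$t$ distance when the length of $a^\star$ is reduced to 0.

**Lemma 4.2.** *If the Partition instance has no solution, then $\delta=0$ in every scenario. Otherwise $\delta\ge1/2$ in some scenario.*

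*Proof.* The route from $s$ through $g$ to $t$ has length $2B+1/2<D$. Before the reduction, shortest paths therefore avoid $a^\star$.

Suppose that $\delta>0$. After the reduction, some path through $a^\star$ is shorter than every path avoiding it. This path cannot visit the lower corners of both squares $i$ and $i'$, because of the shortcut. Its part up to $o_{m+1}$ is shorter than $B+1/2$, since otherwise it could reach $o_{m+2}$ through $g$ at no greater length. Likewise, its part from $o_{m+2}$ is shorter than $B+1/2$. Let $I$ be the set of $i\le m$ for which it takes the upper route of square $i$. Both $I$ and its complement have weight at most $B$, so $b(I)=B$.

Conversely, let $b(I)=B$. Give the uncertain arcs of squares $(i,i')$ the lengths $(D,0)$ if $i\in I$, and $(0,D)$ otherwise. After the reduction there is a path of length $2B$. A path avoiding $a^\star$ either uses a shortcut or visits $g$. In the first case it uses both uncertain arcs of a pair and has length at least $D$. In the second case it has length at least $2B+1/2$. □

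**Theorem 4.3.** *Unless P = NP, no polynomial time algorithm approximates the minimax regret ULS model with late setups within a factor $2^n$. This holds even if all demands and holding costs equal 1, only the late setup costs are uncertain, and only one period admits an advance setup.*

*Proof.* Translate the network so that $s=(0,0)$, and double all coordinates. Subdivide every arc and put its length on its midpoint. Let $V\subseteq\{0,\dots,\alpha\}^2$ be the resulting node set, where $\alpha=4m+4$ and $t=(\alpha,\alpha)$. Two nodes of $V$ are grid neighbors only if a half-arc joins them.

Put $L=\alpha+1$, $n=\alpha(2L+1)$ and $\eta=1/(2nD)$. Map the point $(i_1,i_2)$ to the period

$$
\tau(i_1,i_2)=1+i_1L+i_2(L+1).
$$

Reduction modulo $L$ and $L+1$ shows that $\tau$ is injective on $\{0,\dots,\alpha\}^2$. It also shows that differences of $L$ and $L+1$ correspond exactly to steps down and right. Moreover, $\tau(s)=1$ and $\tau(t)=n+1$.

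Allow late setups only in the periods $\tau(v)$ with $v\in V\setminus\{t\}$. Such a period has unit production cost 0, and its setup costs $L(L+1)/2$ plus $\eta$ times the length of $v$. Apart from the last term, a production cycle of $\ell$ periods costs

$$
\frac{L(L+1)}2+\frac{\ell(\ell-1)}2=L\ell+\frac{(\ell-L)(\ell-L-1)}2 .
$$

Hence a feasible set of late setups that forms an $s$–$t$ path costs $Ln$ plus $\eta$ times the length of the path. Any other feasible set costs at least $Ln+1$.

Let $j$ be the period of the midpoint of $a^\star$, which goes right. The period $j+L$ corresponds to the center of a grid square. The period $j-1$ corresponds to the midpoint of an arc going down from the tail of $a^\star$, and the network has no such arc. Neither period admits a late setup. Allow an advance setup only in period $j+L$, with cost $\varepsilon=\eta2^{-n-2}$ and unit production cost $L-\eta D$.

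This setup can only be useful in the cycle that contains it, and only if that cycle starts no later than $j$. Suppose that the cycle starts at $j-\kappa$ and that its last period is $j+L+\nu-1$, where $\kappa\ge0$ and $1\le\nu\le n$. The advance setup saves $(\kappa+\eta D)\nu$. The excess of the cycle over $L$ per period, less this saving, is

$$
\frac{\kappa(\kappa-1)+\nu(\nu-1)}2-\eta D\nu .
$$

Since $\kappa\ne1$ and $\eta D\nu\le1/2$, this is at least $1/2$ unless $(\kappa,\nu)=(0,1)$. In that case the cycle is the second half of $a^\star$, and the saving $\eta D$ exactly cancels the length of $a^\star$.

Leaving $\varepsilon$ aside, a set of late setups that is not a path thus still costs at least $Ln+1/2$. Some path costs less than $Ln+\eta D\le Ln+1/2$, so optimal late setups always form a path. Making the advance setup therefore changes the total cost by exactly $\varepsilon-\eta\delta$.

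Now apply Lemma 4.2. If Partition has no solution, making no advance setup has regret 0, while making it has regret $\varepsilon>0$. If Partition has a solution, making it has regret at most $\varepsilon$, while not making it has regret at least $\eta/2-\varepsilon>2^n\varepsilon$. The decision returned by a $2^n$-approximation algorithm therefore solves Partition. □

## 5. Conclusions

Under production cost uncertainty, a setup is an option that the planner may leave unused, and ignoring this can increase the regret by an unbounded factor. We have shown that the model with production recourse admits a 7-approximation under interval uncertainty in setup costs, unit costs and demands. It is NP-hard with one uncertain unit cost, and allowing late setups makes even a ratio of $2^n$ NP-hard to achieve.

We do not claim that the constant 7 is best possible. Theorem 4.1 gives only weak NP-hardness and does not exclude an approximation scheme. Our proofs do not cover uncertain holding costs or backlogging, and it would be useful to replace the ellipsoid method by a combinatorial algorithm.
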